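# Which Classifier Does Cooperative SGD with Dynamic Mixing Matrices Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed SGD often trains classifiers that fit their data exactly. A small gradient then says little, because every separating direction produces one. Sarkar and Jain extended Cooperative SGD to mixing matrices that are both asymmetric and dynamic. This paper determines the classifier that their update learns under the logistic loss, for i.i.d. matrices and decaying learning rates. For linear models and IID data, either relaxation alone preserves the maximum-margin limit. Together they can destroy it, even when mixing is uniform in expectation. We give a complete classification. Either the model converges to the maximizer of an $\alpha$-fair utility of the margins, with $\alpha\in[0,\infty]$ set by the network, or it has no limiting direction on one of two explicit datasets. With non-IID data, the least selected client can dictate the classifier. For homogeneous networks of depth $N$ in the late stage of training, the exponent becomes $1+(\alpha-1)/N$.

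## 1 Introduction

Stochastic gradient descent (SGD) both reduces a loss and chooses among the models that fit the data. For linear classification with the logistic loss, its iterates grow without bound, and their direction converges to the maximum-margin separator [8, 9]. When training is distributed, one would like this choice to survive.

Cooperative SGD [2] describes distributed training as local steps followed by multiplication with a fixed symmetric mixing matrix. Sarkar and Jain [1] let the matrix change over time and require only that it be column stochastic. Their gradient bound contains a new *initialization error*, proportional to the squared norm of the initial model. This term reflects a real feature of the update: it conserves the sum of the models but rescales the individual ones.

Rescaling a linear classifier changes none of its predictions, so the effect looks harmless for classification. We ask whether it changes the classifier that is eventually learned. It can, and with IID data both relaxations are needed for this to happen.

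**Asymmetric Mixing Matrices:** Each client holds, up to a vanishing error, a scalar multiple of the averaged model. We call the scalar the client's *mass*. With a static matrix the masses settle at positive values, and the limit on IID data is still the maximum-margin separator.

**Dynamic Mixing Matrices:** When the matrix also changes, a client's mass can occasionally come close to zero. That client then sees small logits and computes a large gradient. These rare rounds eventually supply almost all of the learning.

For example, let each client on a ring split its model uniformly at random among itself and its two neighbours. The mean matrix has the usual weights $1/3$ and would give maximum margin. The random matrices instead give the classifier that minimizes the sum of inverse squared margins.

**Contributions:**

- For IID data, we give a necessary and sufficient condition for convergence in direction on all separable datasets, and identify every possible limit (Theorem 1).
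- For non-IID data, we show that only the clients with the heaviest lower tail of mass enter the limiting objective (Theorem 2).
- We extend the analysis to non-convex homogeneous models, including ReLU networks, conditionally on late-stage training (Theorem 3).
- We compute the exponent for random splitting on any connected graph and for client selection. We also show that two $2\times2$ matrices and a fair coin suffice to prevent convergence (Section 9).

## 2 Related Work

Unified analyses of local and decentralized SGD bound the gradient norm or the loss [1, 2, 3]. Push-sum methods [4, 5] use column-stochastic matrices but divide each model by its mass. Liang et al. [6] study their stability and generalization for a fixed matrix. Gürbüzbalaban et al. [7] study heavy upper tails of decentralized iterates, whereas our exponent comes from the lower tail of the mass.

On separable data, Taheri and Thrampoulidis [10] bound the training and test loss of decentralized gradient descent, and Zhu et al. [11] study the implicit bias of local steps. To our knowledge, the limiting classifier under random column-stochastic mixing has not been determined.

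The closest work is by Ji et al. [12], on deterministic gradient descent with general losses. They show that polynomially tailed losses can give poor margins, and they construct a loss for which the direction oscillates. Here the loss is always logistic, and the network produces both effects. Our effective losses may also be unbounded below and differ between samples, and our limit may have zero margin. None of these cases is covered in [12]. We borrow their summation argument in Section 12.2.

Kini et al. [13] show that fixed multipliers on the logits lead to a weighted margin, which is the centralized counterpart of Theorem 2(b). The $\alpha$-fair utilities are due to Mo and Walrand [14]. For homogeneous networks on one machine, the limit points are critical for the minimum margin [15, 16]. Theorem 3 follows [16] in conditioning on late-stage training, and uses the differential-inclusion method of [17].

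## 3 Notations

Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, $J=\mathbf 1\mathbf 1^T/m$, and $\hat x=x/\|x\|$. For nonnegative nondecreasing sequences, $A_r\approx B_r$ means $A_r-B_r=o(B_r)+O(1)$. Constants in almost sure (a.s.) statements may be random.

A positive nonincreasing function $h$ has **index** $\alpha\in[0,\infty]$ if
$$\lim_{z\to\infty}h(\lambda z)/h(z)=\lambda^{-\alpha}\qquad\text{for every }\lambda>1,$$
where $\lambda^{-\infty}=0$. For finite $\alpha\ne1$, put $U_\alpha(z)=z^{1-\alpha}/(1-\alpha)$, and put $U_1(z)=\ln z$. When $\alpha\ge1$, set $U_\alpha(0)=-\infty$.

## 4 Problem Formulation

There are $m\ge2$ clients and $n$ samples. Let $q_j(x)$ be the prediction of model $x\in\mathbb R^d$ on sample $j$, multiplied by its label. Let $\psi(z)=1/(1+e^z)$, the negative derivative of the logistic loss.

All clients start at $u_1$. In round $r$, client $i$ starts from the $i$-th column $x^{(i)}_{r,0}$ of $X_r$ and takes $\tau$ local steps. The models are then mixed:
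$$
\begin{aligned}
x^{(i)}_{r,t+1}&=x^{(i)}_{r,t}+\eta_r\sum_j\xi^{ij}_{r,t}\,\psi\big(q_j(x^{(i)}_{r,t})\big)\nabla q_j(x^{(i)}_{r,t}),\qquad 0\le t<\tau,\\
X_{r+1}&=\big[x^{(1)}_{r,\tau},\dots,x^{(m)}_{r,\tau}\big]W_r^T,\qquad W_r^T\mathbf 1=\mathbf 1 .
\end{aligned}\tag{1}
$$
The minibatch weights satisfy $\xi^{ij}_{r,t}\ge0$ and $\sum_j\xi^{ij}_{r,t}\le1$. A client that does not compute has zero weights. Its model is not erased, since erasing it would change the average.

Rule (1) is the displayed update of [1] under its Assumption 5, without auxiliary variables. The orientation matters: each *sender's* weights sum to one. The transposed rule, which includes weighted FedAvg, is a different algorithm.

Put
$$p_{ij}=\frac1m\mathbb E\sum_t\xi^{ij}_{r,t},\qquad p_j=\sum_ip_{ij},\qquad \pi_i=\frac{\sum_jp_{ij}}{\sum_jp_j},$$
and assume $p_j,\pi_i>0$. The objective is $F(x)=\sum_jp_j\ln(1+e^{-q_j(x)})$. The data are **IID** if $p_{ij}=\pi_ip_j$.

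Except in Theorem 3, the model is linear and the data are separable:
$$q_j(x)=\langle a_j,x\rangle,\qquad\|a_j\|\le1,\qquad \gamma=\max_{\|\theta\|\le1}\min_j\langle a_j,\theta\rangle>0 .$$
Let $\theta_\infty$ attain $\gamma$. For finite $\alpha$ and nonzero weights $w\ge0$, the **$\alpha$-fair classifier** is
$$\theta_\alpha(w)=\arg\max_{\theta\in\mathcal K}\sum_{j:w_j>0}w_jU_\alpha(\langle a_j,\theta\rangle),\qquad \mathcal K=\{\|\theta\|\le1:\ \langle a_j,\theta\rangle\ge0\ \ \forall j\}.$$
In each problem, the maximizers form a convex subset of the unit sphere, so the maximizer is unique. We set $\theta_\infty(w)=\theta_\infty$.

Finally, $\mathcal D_\lambda$ denotes the dataset $a_1=(1,0)$, $a_2=(0,1)$ with $p_1=\lambda p_2$. On it, $\theta_\alpha(p)$ is proportional to $(\lambda^{1/(1+\alpha)},1)$.

## 5 Proposed Framework: The Loss Induced by Mixing

Define the masses by $v_1=\mathbf 1$ and $v_{r+1}=W_rv_r$. Under the assumptions below, $v_r$ converges in law to a random vector $V$ (Section 11.1). Define
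$$h_j(z)=\sum_ip_{ij}\,\mathbb E\,\psi(V_iz),\qquad H_j(y)=\sum_ip_{ij}\,\mathbb P(V_i\le y).$$
Define $h$ and $H$ in the same way, with $\pi_i$ in place of $p_{ij}$. These two functions do not depend on the samples. In the IID scenario, $h_j=p_jh$.

### 5.1 Update Rule for the Averaged Model

Let $u_r=X_r\mathbf 1/m$. We will show that, a.s.,
$$u_r=\sum_{s<r}\eta_s\sum_jh_j(\langle a_j,u_s\rangle)\,a_j+o(\|u_r\|).\tag{2}$$
Thus mixing replaces the loss derivative $p_j\psi$ by $h_j$. Although $\psi$ decays exponentially, $h_j$ need not.

## 6 Convergence Analysis for IID Scenario

### 6.1 Assumptions

1. **Independent Rounds:** The pairs $(W_r,\xi_r)$ are i.i.d. Dependence within a round is allowed.
2. **Mixing Matrix:** $W_r$ is nonnegative and column stochastic, and $\mathbb E\|W_k\cdots W_1(I-J)\|_F<1$ for some $k$.
3. **Positive Mass:** $V_i>0$ a.s. for every $i$.
4. **Learning Rate:** $\eta_r>0$ is deterministic, $\eta_r\ln^3r\to0$, and $T_r=\sum_{s<r}\eta_s\to\infty$.

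Assumptions 2 and 3 hold for column-stochastic matrices with positive diagonals and irreducible mean. Indeed, a long enough product is then entrywise positive with positive probability, and such a product strictly contracts zero-sum vectors in $\ell_1$. Assumption 4 includes $\eta_r=\eta/\sqrt r$ for every $\eta>0$.

### 6.2 Limiting Classifier for IID Case

**Theorem 1.** *Let Assumptions 1–4 hold and let the data be IID. For every $\tau$ and $u_1$, the following hold a.s.*

*(a) $\|u_r\|\to\infty$ and $T_r^{-1}\sum_{s<r}\eta_s\|\nabla F(u_s)\|^2\to0$.*

*(b) If $h$ has index $\alpha\in[0,\infty]$, then $\hat u_r\to\theta_\alpha(p)$. If $0<\alpha<\infty$, then also $\|u_r\|=T_r^{1/(1+\alpha)+o(1)}$.*

*(c) If $h$ has no index, then on at least one of $\mathcal D_2$ and $\mathcal D_3$ the sequence $\hat u_r$ has no limit.*

*In particular, the margin is maximized on every separable dataset if and only if $h$ has index $\infty$.*

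*Proof.* See Section 12 of the supplementary materials. ∎

### 6.3 Finding the Index

**Corollary 1.** *In the setting of Theorem 1:*

*(i) If the masses $V_i$ are bounded away from zero, then $\hat u_r\to\theta_\infty$ a.s. This covers static asymmetric matrices and dynamic doubly stochastic matrices.*

*(ii) If $z\mapsto H(1/z)$ has index $\alpha<\infty$, for example if $H(y)\sim Ky^\alpha$ as $y\downarrow0$, then $\hat u_r\to\theta_\alpha(p)$ a.s.*

*(iii) Suppose that, with positive probability, some client gives away part of its model and receives nothing. Then convergence to $\theta_\infty$ fails a.s. on $\mathcal D_2$ or on $\mathcal D_3$.*

*Proof.* See Section 12.5. ∎

### 6.4 Some Comments About the IID Case

**Initialization Error:** Neither $u_1$ nor $\tau$ affects the limit, and the gradient criterion has no error floor here. The scale dependence appears in the disagreement instead. By Lemma 1,
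$$\|X_r(I-J)\|_F=\|u_r\|\,\|v_r-\mathbf 1\|+o(1).$$
Even when this is unbounded, each client's direction approaches $\hat u_r$ in probability.

**Aggregation Strategy:** The parameter $\delta$ of [1] bounds $\|\Phi-J\|_F^2$ over products $\Phi$ of mixing matrices. It guarantees maximum margin exactly when $\delta<1/(m-1)$. Indeed, $V-\mathbf 1$ sums to zero, so
$$(V_i-1)^2\le\tfrac{m-1}{m}\|V-\mathbf 1\|^2\le(m-1)\delta,$$
and Corollary 1(i) applies below the threshold.

For sharpness, take $W=v\mathbf 1^T/m$, where $v$ has a random first entry $Z\in(0,1)$ and all other entries equal $(m-Z)/(m-1)$. Every product equals its last matrix and satisfies $\|\Phi-J\|_F^2\le1/(m-1)$. Choosing $\mathbb P(Z\le y)=y^\alpha$ produces any index $\alpha\in(0,\infty)$.

**Loss and Margin:** For $0<\alpha<\infty$, Theorem 1 gives $F(u_r)=\exp(-T_r^{1/(1+\alpha)+o(1)})$. This fast decay can hide a poor classifier. On $\mathcal D_{n-1}$, which represents $n$ equally weighted samples, the limiting margin is at most $(n-1)^{-1/(1+\alpha)}$, while $\gamma=1/\sqrt2$. Keeping a constant fraction of the margin therefore requires $\alpha=\Omega(\ln n)$.

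## 7 Convergence Analysis for Non-IID Scenario

We keep Assumptions 1–4 and allow arbitrary $p_{ij}$. No bound on dissimilarity is imposed.

### 7.1 Limiting Classifier for Non-IID Case

**Theorem 2.** *Theorem 1(a) remains true. Moreover, the following hold a.s.*

*(a) If $h$ has index $\alpha$ and $h_j(z)/h(z)\to w_j$ as $z\to\infty$, with all $w_j>0$ in the case $\alpha=\infty$, then $\hat u_r\to\theta_\alpha(w)$.*

*In particular, suppose $\mathbb P(V_i\le y)\sim K_iy^{\alpha_i}$ as $y\downarrow0$, with $K_i>0$. Then the limit is $\theta_\alpha(w)$ for*
$$\alpha=\min_i\alpha_i,\qquad w_j\propto\sum_{i:\alpha_i=\alpha}K_i\,p_{ij}.$$

*(b) If $\nu_j=\min\{\operatorname{ess\,inf}V_i:\ p_{ij}>0\}$ is positive for every $j$, then*
$$\hat u_r\to\arg\max_{\|\theta\|\le1}\min_j\nu_j\langle a_j,\theta\rangle .$$

*Proof.* See Section 12. ∎

### 7.2 Some Comments About the Non-IID Case

In part (a), only the clients with the smallest exponent enter the objective. The others impose only the constraints $\langle a_j,\theta\rangle\ge0$, and these can be active.

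For example, let client 1 hold $a_1=(1,0)$ and client 2 hold $a_2=(-3/5,4/5)$, so that $\gamma=1/\sqrt5$. Whenever $\alpha_1<\alpha_2$, the limit is $(4/5,3/5)$. The sample of client 2 then lies exactly on the limiting decision boundary.

## 8 Convergence Analysis for Homogeneous Networks

Now let each $q_j$ be locally Lipschitz, semialgebraic, and positively homogeneous of integer degree $N\ge2$. This includes depth-$N$ ReLU networks without biases. In (1), $\nabla q_j$ is a measurable selection of the Clarke subdifferential $\partial q_j$.

Let $\mathcal E$ be the event that the stochastic gradients stay bounded, $\|u_r\|\to\infty$, and $\liminf_r\min_jq_j(\hat u_r)>0$.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose $z\mapsto H(1/z)$ has index $\alpha\in(0,\infty)$ and $H_j(y)/H(y)\to w_j$ as $y\downarrow0$. Put*
$$\alpha_N=1+\frac{\alpha-1}{N},\qquad \mathcal U(\theta)=\sum_jw_jU_{\alpha_N}(q_j(\theta)).$$
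*Then, a.s. on $\mathcal E$, the sequence $\mathcal U(\hat u_r)$ converges, and every limit point $\theta$ of $\hat u_r$ is critical for $\mathcal U$ on the unit sphere. Here critical means that the set*
$$G(\theta)=\sum_jw_j\,q_j(\theta)^{-\alpha_N}\,\partial q_j(\theta)$$
*contains a multiple of $\theta$.*

*Proof.* See Section 13. ∎

Depth pulls the exponent towards $1$. For a deep network, the objective is therefore close to the geometric mean of the margins, rather than their minimum as in [15, 16]. Like the result of [16], this theorem is conditional: we do not bound $\mathbb P(\mathcal E)$.

## 9 Analysis of Mixing Protocols as Special Cases

The three propositions below are proved in Section 14.

### 9.1 Random Splitting Analysis

Let $A$ be a nonnegative irreducible matrix with positive diagonal, whose $i$-th row and $i$-th column both sum to $\alpha_i$. Draw the columns of $W_r$ independently from Dirichlet laws whose parameters are the columns of $A$.

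**Proposition 1.** *There are $K_i>0$ with $\mathbb P(V_i\le y)\sim K_iy^{\alpha_i}$.*

Uniformly random splitting over closed neighbourhoods of a connected graph thus gives $\alpha=1+\text{minimum degree}$. Taking $A=\alpha J$ gives any $\alpha\in(0,\infty)$ with $\mathbb EW_r=J$.

### 9.2 Client Selection Analysis

Each client keeps a fraction $\rho_r$ of its model. The rest is pooled and shared among a random cohort $\mathcal C_r$ of $cm$ clients:
$$W_r=\rho_rI+(1-\rho_r)\,\mathbf 1_{\mathcal C_r}\mathbf 1^T/(cm).$$
Let $c_i=\mathbb P(i\in\mathcal C_r)\in(0,1)$. Let $\rho_r$ be independent of $\mathcal C_r$, with values in a compact subset of $(0,1)$.

**Proposition 2.** *(a) If $\rho_r$ has a density, then $\mathbb P(V_i\le y)\sim K_iy^{\alpha_i}$ with $K_i>0$, where $\alpha_i$ solves $(1-c_i)\,\mathbb E\rho_r^{-\alpha_i}=1$.*

*(b) If $\rho_r=\rho\le1/3$ is constant and all $c_i=c$, then $h$ has no index.*

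In (a), $\alpha_i$ increases with $c_i$. A client selected even slightly less often than all the others therefore supplies the entire limiting objective.

Part (b) applies when a fair coin chooses between
$$\begin{pmatrix}1&2/3\\0&1/3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1/3&0\\2/3&1\end{pmatrix}.$$
Two clients with identical data can then fail to settle on any classifier, although the learning rate tends to zero.

### 9.3 Push-Sum Analysis

**Proposition 3.** *Modify (1) by evaluating gradients at $x^{(i)}_{r,t}/v^{(i)}_r$, as in [5]. Let Assumptions 1–3 hold, with positive diagonals and $H(y)=O(y^a)$. Take $\eta_r=\eta r^{-\beta}$ with $1/(1+a)<\beta\le1$. Then $\hat u_r\to\theta_\infty$ a.s., for both IID and non-IID data.*

Dividing by the mass changes no client's predicted labels, yet it restores the maximum-margin limit.

## 10 Conclusion

Asymmetric and dynamic mixing can change what Cooperative SGD learns while its gradient criterion still tends to zero. The deciding quantity is the lower tail of the client masses. For linear models with IID data, the resulting classification is complete under Assumptions 1–4. The results are asymptotic, and we report no experiments. Constant learning rates, matrices chosen from the iterates, and the probability of the event $\mathcal E$ remain to be studied.

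---

# Supplementary Materials

## 11 Proof Preliminaries

Lemma 1 shows that the local models lie near a common ray. Lemma 2 averages out the masses with a small *relative* error, which is needed because the relevant rounds are rare. Lemma 3 evaluates the resulting expectations. None of the bounds of [1] is used.

Let $\mathcal B$ be the event that the stochastic gradients stay bounded. For linear models it always holds.

### 11.1 Products of Mixing Matrices

Extend the i.i.d. sequence to $r\in\mathbb Z$. Put $\Phi_{r,s}=W_{r-1}\cdots W_s$ and $D_{r,s}=\|\Phi_{r,s}(I-J)\|_F\le\sqrt m$.

Column-stochastic matrices preserve zero-sum vectors, so $D_{r,s}\le D_{r,k}D_{k,s}$ for $s\le k\le r$. Assumptions 1 and 2 then give $\mathbb ED_{r,s}\le Ce^{-c_0(r-s)}$ for some $c_0>0$.

Every $v\ge0$ with $\mathbf 1^Tv=m$ satisfies
$$\|\Phi_{r,s}v-\Phi_{r,s}\mathbf 1\|\le mD_{r,s}.$$
Hence $\bar v_r=\lim_{s\to-\infty}\Phi_{r,s}\mathbf 1$ exists a.s. Its law, which defines $V$, is the unique invariant law of the mass recursion. For $1\le s\le r$, both $v_r$ and $\bar v_r$ lie within $mD_{r,s}$ of $\Phi_{r,s}\mathbf 1$.

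Divide the rounds into blocks $[\sigma_l,\sigma_{l+1})$, where $\sigma_0=2$ and $\sigma_{l+1}=\sigma_l+\lceil\ln^2\sigma_l\rceil$. For $s$ in block $l\ge1$, write $s'=\sigma_{l-1}$. Then $s-s'=\Theta(\ln^2s)$, so Markov's inequality gives
$$\mathbb P(D_{s,s'}>s^{-4})\le s^{-2}\quad\text{for large }s.\tag{3}$$
By Borel–Cantelli, a.s. $D_{s,s'}\le s^{-4}$ eventually. Finally, Assumption 4 gives
$$\epsilon_s:=\frac1s+\sum_{k=s'}^s\eta_k=o(1/\ln s).$$

### 11.2 Lemma 1

*A.s. on $\mathcal B$, we have $x^{(i)}_{s,t}=v^{(i)}_su_s+O(\epsilon_s)$.*

*Proof.* Let $E_k$ be the matrix of local displacements in round $k$, so $\|E_k\|_F=O(\eta_k)$. Unrolling (1) gives
$$X_s-u_sv_s^T=\sum_{k<s}E_k\big(\Phi_{s,k}-v_s\mathbf 1^T/m\big)^T .$$
Each column of the matrix in parentheses is a difference of two probability vectors, so its norm is at most $2$. For $k\le s'$, it is $\Phi_{s,s'}$ applied to such a difference, so its norm is at most $2D_{s,s'}$. The sum is therefore $O(\epsilon_s)$. The local steps of round $s$ add $O(\eta_s)$. ∎

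### 11.3 Lemma 2

Call $f:\mathbb R^d\to(0,\infty)$ *admissible* if it is bounded and
$$|\ln f(x)-\ln f(y)|\le C\,(1+|\ln f(x)|)\,\|x-y\|\quad\text{whenever }\|x-y\|\le1 .$$
For any $f$, write
$$S_{rj}[f]=\frac1m\sum_{s<r}\eta_s\sum_{i,t}\xi^{ij}_{s,t}\,f(x^{(i)}_{s,t}).$$

*For admissible $f$, a.s. on $\mathcal B$,*
$$S_{rj}[f]\approx\sum_{s<r}\eta_s\sum_ip_{ij}\,\mathbb E_Vf(V_iu_s),$$
*where $\mathbb E_V$ integrates over $V$ only.*

*Proof.* If $\|x-y\|=O(\epsilon_s)$, then
$$f(x)\le(1+o(1))f(y)+s^{-2}.\tag{4}$$
Indeed, either $f(x)\le s^{-2}$, or $|\ln f(x)|=O(\ln s)$ and admissibility applies. The same holds with $x$ and $y$ exchanged. Moving the arguments by $O(\epsilon_s)$ therefore preserves our sums up to $\approx$.

Put $\tilde v_s=\Phi_{s,s'}\mathbf 1$. On $\mathcal B$, we have $\|u_s\|=O(s)$ and $u_s-u_{s'}=O(\epsilon_s)$. Lemma 1 and (3) thus give
$$x^{(i)}_{s,t}=\tilde v^{(i)}_su_{s'}+O(\epsilon_s).$$
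So we may replace the contribution of block $l$ by
$$Y_l=\frac1m\sum_{s\in[\sigma_l,\sigma_{l+1})}\eta_s\sum_{i,t}\xi^{ij}_{s,t}\,f(\tilde v^{(i)}_su_{s'}).$$
These variables lie between $0$ and a deterministic constant $C$. In particular, an incomplete last block contributes $O(1)$.

Let $\bar Y_l$ be the expectation of $Y_l$ given the rounds before $\sigma_{l-1}$. Those rounds determine $u_{s'}$ and $Y_{l-2}$. They, $\tilde v_s$ and $\xi_s$ are mutually independent. Hence
$$\bar Y_l=\sum_{s\in[\sigma_l,\sigma_{l+1})}\eta_s\sum_ip_{ij}\,\mathbb Ef(\tilde v_s^{(i)}u)\big|_{u=u_{s'}} .$$

Along even $l$, and separately along odd $l$, the sum $\sum(Y_l-\bar Y_l)$ is a martingale with predictable variation at most $C\sum\bar Y_l$. A square-integrable martingale converges where its variation is finite, and is little-$o$ of its variation elsewhere [21, Ch. 12]. Thus $\sum Y_l\approx\sum\bar Y_l$.

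Finally, hold $u_s$ and $u_{s'}$ fixed and take an independent copy of $(\tilde v_s,\bar v_s)$. By (3), we have $\tilde v^{(i)}_su_{s'}-\bar v^{(i)}_su_s=O(\epsilon_s)$ outside an event of probability at most $s^{-2}$. Apply (4) inside the expectation. The exceptional events contribute a summable error because $f$ is bounded. ∎

### 11.4 Lemma 3

*Suppose $z\mapsto H(1/z)$ has index $\alpha<\infty$ and $H_j/H\to w_j$ at zero. Let $\varphi\in C^1[0,\infty)$ satisfy $|\varphi(t)|+|\varphi'(t)|\le Ce^{-t}$. Then, as $R\to\infty$,*
$$\frac{\sum_ip_{ij}\,\mathbb E\varphi(RV_i)}{H(1/R)}\to-w_j\int_0^\infty t^\alpha\varphi'(t)\,dt,$$
*uniformly over all such $\varphi$ with a given $C$.*

*Proof.* By Fubini's theorem, the numerator equals $-\int_0^\infty H_j(t/R)\varphi'(t)\,dt$. The ratio $H_j(t/R)/H(1/R)$ tends to $w_jt^\alpha$. It is also bounded by a fixed polynomial in $t$, because $H(2y)/H(y)$ is bounded on $(0,\infty)$. Dominated convergence with the weight $Ce^{-t}$ gives the claim. ∎

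Taking $\varphi=\psi$ shows that, under these hypotheses, $h$ has index $\alpha$ and $h_j/h\to w_j$.

## 12 Proofs of Theorems 1 and 2

Theorem 1(b) is Theorem 2(a) with $w=p$, together with a rate. The particular case in Theorem 2(a) follows from the general one by Lemma 3. Throughout, each $h_j$ is positive, bounded and decreasing, and it tends to zero at $+\infty$ by Assumption 3.

Define
$$\mu_j(u)=\frac{h_j(\langle a_j,u\rangle)}{\sum_lh_l(\langle a_l,u\rangle)},\qquad b(u)=\sum_j\mu_j(u)\,a_j .$$

### 12.1 Lemma 4

*In either part of Theorem 2, the claimed limit $\theta^*$ satisfies*
$$\liminf_{\|u\|\to\infty}\langle b(u),\theta^*-\hat u\rangle\ge0.$$

*Proof.* By compactness, it suffices to consider a sequence with $R=\|u\|\to\infty$, $\hat u\to\theta$ and $\mu(u)\to\mu$. Put $z_j=\langle a_j,\theta\rangle$ and $z_j^*=\langle a_j,\theta^*\rangle\ge0$. We must show that $\sum_j\mu_j(z_j^*-z_j)\ge0$.

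**Case 1: part (a) with $\alpha<\infty$.** By monotonicity, the ratio $h_j(\langle a_j,u\rangle)/h(R)$

- tends to $w_jz_j^{-\alpha}$ if $z_j>0$;
- has lower limit at least $\sup_{z>0}w_jz^{-\alpha}$ if $z_j=0$;
- tends to infinity if $z_j<0$.

Along a subsequence, the sum of these ratios tends to some $M\in(0,\infty]$.

If $M=\infty$, then $\mu_j=0$ whenever $z_j>0$, and all remaining terms are nonnegative.

If $M<\infty$, then $\theta\in\mathcal K$. When $\alpha>0$, we also have $z_j>0$ whenever $w_j>0$. Since $z_j^*-z_j\ge0$ whenever $z_j=0$,
$$M\sum_j\mu_j(z_j^*-z_j)\ge\sum_{w_j>0}w_jU_\alpha'(z_j)(z_j^*-z_j)\ge\sum_{w_j>0}w_j\big(U_\alpha(z_j^*)-U_\alpha(z_j)\big)\ge0 .$$
The last two steps use concavity and the optimality of $\theta^*$.

**Case 2: part (a) with $\alpha=\infty$.** If $z_j>\max(0,z_l)$ for some $l$, then $h_j(\langle a_j,u\rangle)/h_l(\langle a_l,u\rangle)\to0$. So $\mu_j>0$ implies
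$$z_j\le\max(0,\min_lz_l)\le\gamma\le z_j^*.$$

**Case 3: part (b).** For $z\ge0$ we have $e^{-z}/2\le\psi(z)\le e^{-z}$. It follows that
$$R^{-1}\ln h_j(\langle a_j,u\rangle)\to-\nu_j\max(z_j,0).$$
So $\mu_j>0$ implies
$$\nu_jz_j\le\min_l\nu_l\max(z_l,0)\le\min_l\nu_lz_l^*\le\nu_jz_j^*.\qquad∎$$

### 12.2 Convergence in Direction

The function $f_j(x)=\psi(\langle a_j,x\rangle)$ is admissible, because $\ln\psi$ is 1-Lipschitz. Mixing conserves the average, so
$$u_r=u_1+\sum_jS_{rj}[f_j]\,a_j.$$
Put
$$\Delta_s=\eta_s\sum_jh_j(\langle a_j,u_s\rangle),\qquad\Lambda_r=\sum_{s<r}\Delta_s,\qquad\tilde u_r=\sum_{s<r}\Delta_s\,b(u_s).$$
Lemma 2 gives $u_r=\tilde u_r+o(\Lambda_r)+O(1)$. Separability gives $\gamma\Lambda_r\le\|\tilde u_r\|\le\Lambda_r$.

If $\Lambda_r$ were bounded, then $u_r$ would be bounded and $\Delta_s/\eta_s$ would be bounded below. This contradicts $T_r\to\infty$. Hence $\Lambda_r\to\infty$ and $\|u_r\|\to\infty$, and (2) holds.

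The directions of $u_r$ and $\tilde u_r$ differ by $o(1)$. Using
$$\|x+y\|\le\|x\|+\langle\hat x,y\rangle+\frac{\|y\|^2}{2\|x\|},$$
we obtain
$$\|\tilde u_{r+1}\|-\|\tilde u_r\|\le\Delta_r\big(\langle b(u_r),\hat u_r\rangle+o(1)\big).\tag{5}$$
By Lemma 4, we may replace $\hat u_r$ by $\theta^*$ on the right. Summing, as in [12], gives
$$\|\tilde u_r\|\le\langle\tilde u_r,\theta^*\rangle+o(\Lambda_r).$$
Dividing by $\|\tilde u_r\|$ shows that $\hat u_r\to\theta^*$. ∎

### 12.3 Gradient Criterion and Growth of the Norm

Inequality (5) does not require an index. Since $\sup_{z\le R}zh_j(z)=o(R)$, its right side is at most $o(\eta_r)$. Hence $\Lambda_r=o(T_r)$.

From $V_i\le m$ we get $h_j(z)\ge p_j\psi(z)^m/2$ for all real $z$. So the $\eta$-weighted averages of $\psi(\langle a_j,u_s\rangle)^m$ tend to zero. The same holds for $\psi^2$, because $\psi^2\le\kappa^2+\kappa^{-m}\psi^m$ for every $\kappa>0$. This proves Theorem 1(a) in both scenarios.

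Now let the data be IID and $0<\alpha<\infty$. All margins of $\theta_\alpha(p)$ are positive. Otherwise, since $U_\alpha'(0+)=\infty$, a small move towards $\theta_\infty$ would improve the objective. Therefore
$$\Delta_r=\Theta(\eta_rh(\Lambda_r))=\eta_r\Lambda_r^{-\alpha+o(1)}.$$
For every $a>0$, it follows that
$$\Lambda_{r+1}^{1+a}-\Lambda_r^{1+a}=\eta_r\Lambda_r^{a-\alpha+o(1)}.$$
Summing with $a$ slightly above and slightly below $\alpha$ gives $\Lambda_r=T_r^{1/(1+\alpha)+o(1)}$. Since $\|u_r\|=\Theta(\Lambda_r)$, the rate follows. ∎

### 12.4 Necessity of an Index

Let $\Psi(y)=\int_0^ydz/h(z)$ and $Y=\Psi^{-1}$. Then $Y$ is increasing and concave, with $Y(0)=0$.

On $\mathcal D_\lambda$, let $y_r$ be the $j$-th coordinate of $u_r$, and put $\tilde y_r=p_j\sum_{s<r}\eta_sh(y_s)$. As in Section 12.2, Lemma 2 gives $\tilde y_r\to\infty$ and $y_r\sim\tilde y_r$.

Fix $\varepsilon\in(0,1)$. Eventually $(1-\varepsilon)\tilde y_{s+1}\le y_s\le(1+\varepsilon)\tilde y_s$. Since $1/h$ is increasing,
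$$\Psi((1-\varepsilon)\tilde y_{s+1})-\Psi((1-\varepsilon)\tilde y_s)\le(1-\varepsilon)p_j\eta_s,$$
$$\Psi((1+\varepsilon)\tilde y_{s+1})-\Psi((1+\varepsilon)\tilde y_s)\ge(1+\varepsilon)p_j\eta_s .$$
Summing gives $(1-\varepsilon)\tilde y_r\le Y(p_jT_r)\le(1+\varepsilon)\tilde y_r$ for large $r$. Thus $y_r\sim Y(p_jT_r)$ a.s.

Suppose $\hat u_r$ converges with positive probability on $\mathcal D_\lambda$. Since $T_{r+1}/T_r\to1$ and $Y$ is concave, the limit
$$\chi(\lambda)=\lim_{T\to\infty}Y(\lambda T)/Y(T)$$
then exists. For $\lambda>1$ it lies in $[1,\lambda]$.

If this happens for both $\lambda=2$ and $\lambda=3$, then $\chi$ exists on the dense group $\{2^k3^l:k,l\in\mathbb Z\}$. It is multiplicative and monotone there, so $\chi(\lambda)=\lambda^\varrho$ for some $\varrho\in[0,1]$. Monotonicity of $Y$ extends this to all $\lambda>0$. Inverting, we get
$$\Psi(\lambda y)/\Psi(y)\to\lambda^{1/\varrho}\qquad(\lambda>1),$$
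with limit $\infty$ if $\varrho=0$.

If $\varrho>0$, the monotone density theorem [20, §1.7] gives $1/h(y)\sim\Psi(y)/(\varrho y)$. So $h$ has index $1/\varrho-1$.

If $\varrho=0$, use $\Psi(\lambda^2y)\le\lambda^2y/h(\lambda^2y)$ and $\Psi(\lambda y)\ge(\lambda-1)y/h(y)$. They give
$$\frac{h(y)}{h(\lambda^2y)}\ge\frac{\lambda-1}{\lambda^2}\cdot\frac{\Psi(\lambda^2y)}{\Psi(\lambda y)}\to\infty,$$
so $h$ has index $\infty$. This proves Theorem 1(c). ∎

### 12.5 Proof of Corollary 1

(i) For $z\ge0$ and $\lambda>1$, we have $\psi(\lambda z)\le2e^{-(\lambda-1)z}\psi(z)$. With masses bounded below, this gives index $\infty$. For a static matrix, $V$ is deterministic. For doubly stochastic matrices, $V=\mathbf 1$.

(ii) Apply Lemma 3 with $\varphi=\psi$.

(iii) There are $i$, $\rho\in(0,1)$ and $\varepsilon>0$ such that, with probability at least $\varepsilon$, client $i$ receives nothing and keeps at most the fraction $\rho$. Hence $\mathbb P(V_i\le m\rho^k)\ge\varepsilon^k$, and so $h(\rho^{-k})\ge\pi_i\psi(m)\varepsilon^k$. This rules out index $\infty$. Now apply Theorem 1(b) or (c). ∎

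## 13 Proof of Theorem 3

We use the following standard facts [16, 17].

- The map $\partial q_j$ is semialgebraic, locally bounded and convex-valued, and has a closed graph.
- It is homogeneous of degree $N-1$, and $\langle g,x\rangle=Nq_j(x)$ for $g\in\partial q_j(x)$.
- Along a Lipschitz curve, for almost every $t$, we have $\frac d{dt}q_j(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $g\in\partial q_j(\theta(t))$.

It suffices to fix a rational $\gamma_0>0$ and work on the part of $\mathcal E$ where $\min_jq_j(\hat u_r)>2\gamma_0$ eventually. We ignore finitely many initial rounds.

### 13.1 Weights of the Samples

Put $\omega_j(x)=\|x\|^{N-1}\psi(q_j(x))$. By homogeneity,
$$u_{s+1}-u_s=\frac{\eta_s}m\sum_{i,t,j}\xi^{ij}_{s,t}\,\omega_j(x^{(i)}_{s,t})\,g^{ij}_{s,t},\qquad g^{ij}_{s,t}\in\partial q_j(\hat x^{(i)}_{s,t}),\tag{6}$$
where terms with $x^{(i)}_{s,t}=0$ vanish. Define
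$$f^0(x)=\psi\big(\max\{q_j(x),\gamma_0\|x\|^N\}\big),\qquad f^1(x)=(1+\|x\|^{N-1})f^0(x).$$
Both functions are admissible. Their logarithms have Lipschitz constant $O((1+\|x\|)^{N-1})$ on the unit ball around $x$, while $1+|\ln f|$ is of order $(1+\|x\|)^N$.

Let $B_r=\sum_{s<r}\eta_sH(1/\|u_s\|)$. If $u=R\theta$ with $\|\theta\|=1$ and $z=q_j(\theta)\ge\gamma_0$, then
$$(f^1-f^0)(V_iu)=\varphi(RV_i),\qquad\varphi(t)=t^{N-1}\psi(zt^N).$$
Integration by parts and a change of variable give
$$-\int_0^\infty t^\alpha\varphi'(t)\,dt=\alpha\int_0^\infty t^{\alpha+N-2}\psi(zt^N)\,dt=Az^{-\alpha_N},$$
where $A>0$ depends only on $\alpha$ and $N$. Lemmas 2 and 3, applied to $f^0$ and $f^1$, now give $S_{rj}[f^0]=O(1+B_r)$ and
$$S_{rj}[f^1-f^0]=Aw_j\sum_{s<r}(B_{s+1}-B_s)\,q_j(\hat u_s)^{-\alpha_N}+o(B_r)+O(1).\tag{7}$$

Fix $\kappa\in(0,1)$. By Lemma 1, local iterates with $\|x\|\ge\kappa$ satisfy $\hat x-\hat u_s\to0$. So eventually $\omega_j=f^1-f^0$ at these iterates. On $\|x\|<\kappa$, both functions are at most $C\kappa f^0$. The small iterates therefore contribute at most
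$$C\kappa(1+B_r)\tag{8}$$
to either sum, with $C$ independent of $\kappa$.

If $B_r$ were bounded, (6)–(8) would make $u_r$ bounded. Thus $B_r\to\infty$. Letting $\kappa\downarrow0$ shows that (7) also holds for $S_{rj}[\omega_j]$.

### 13.2 Limiting Curves

By (6) and (7), for $r'\ge r$,
$$\|u_{r'}-u_r\|\le C(B_{r'}-B_r)+o(B_{r'}).$$
For iterates with $\|x\|\ge\kappa$, Euler's identity gives $\langle g^{ij}_{s,t},\hat u_s\rangle\ge\gamma_0$ eventually. Sum the inequality
$$\|u_{s+1}\|-\|u_s\|\ge\langle u_{s+1}-u_s,\hat u_s\rangle,$$
and use (7) and (8) with small $\kappa$. This gives $\liminf\|u_r\|/B_r>0$.

Let $\bar u$ be the piecewise linear function with $\bar u(B_r)=u_r$. Given rounds $r_k\to\infty$, consider the curves $\bar u(tB_{r_k})/B_{r_k}$ on $[1,2]$. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz curve $y$ that avoids zero. Every point $\theta(t)=\hat y(t)$ is a limit point of $\hat u_r$.

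We claim that $\dot y(t)\in A\,G(\theta(t))$ at every point of differentiability. Fix $\varepsilon>0$, and consider the rounds with $B_s/B_{r_k}\in[t,t+\Delta]$. For small $\Delta$ and large $k$:

- $q_j(\hat u_s)^{-\alpha_N}$ is within $\varepsilon$ of its value at $\theta(t)$;
- every $g^{ij}$ from an iterate with $\|x\|\ge\kappa$ is within $\varepsilon$ of the convex set $\partial q_j(\theta(t))$.

Sum (6) over these rounds, using (7) and (8). Let $k\to\infty$ and then $\kappa\downarrow0$. The quotient $(y(t+\Delta)-y(t))/\Delta$ is then within $C\varepsilon$ of $A\,G(\theta(t))$. Letting $\Delta$ and then $\varepsilon$ tend to zero proves the claim.

Let $P$ be the projection orthogonal to $\theta(t)$. Since $\dot\theta=P\dot y/\|y\|$, the chain rule gives
$$\frac d{dt}\,\mathcal U(\theta(t))=\frac{\|P\dot y\|^2}{A\|y\|}\ge0\quad\text{a.e.}$$
If $\theta(1)$ is not critical, the closed graph of $G$ keeps this derivative away from zero near $t=1$. In that case,
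$$\mathcal U(\theta(t))>\mathcal U(\theta(1))\quad\text{for all }t\in(1,2].\tag{9}$$

### 13.3 Final Result

The critical set is definable in the o-minimal structure $\mathbb R_{\exp}$, so it is a finite union of connected $C^1$ manifolds [22]. Along any curve in this set, the chain rule and $\dot\theta\perp\theta$ show that $\mathcal U$ is constant. Hence there are finitely many critical values.

The sequence $\mathcal U(\hat u_r)$ is bounded, and its increments tend to zero. Suppose it does not converge. Then it crosses some interval $[\ell,\ell']$ downwards infinitely often, where $\ell<\ell'$ and $\ell'$ is not a critical value.

Let $r_k$ be the last round of the $k$-th crossing with value at least $\ell'$. Let $r_k'$ be the first later round with value at most $\ell$. A limiting curve for $(r_k)$ has $\mathcal U(\theta(1))=\ell'$. Uniform convergence keeps $B_{r_k'}/B_{r_k}$ away from $1$ along the subsequence. So $\mathcal U(\theta(t))\le\ell'$ for $t$ near $1$, which contradicts (9).

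Thus $\mathcal U(\hat u_r)$ converges, and $\mathcal U$ is constant on the set of limit points. Every limit point is $\theta(1)$ for some limiting curve, so (9) forces it to be critical. ∎

## 14 Proofs for the Special Cases

The protocols of Propositions 1 and 2 have positive diagonals and irreducible means, so they satisfy Assumptions 2 and 3.

### 14.1 Proposition 1

The stationary law is due to Chamayou and Letac [18], and we recall the argument. Let $g_l$ be independent $\mathrm{Gamma}(\alpha_l)$ variables, independent of $W$. The products $W_{il}g_l$ are independent $\mathrm{Gamma}(A_{il})$ variables. Their row sums have the same joint law as $g$.

Mixing preserves the total, so $V/m$ is Dirichlet$(\alpha_1,\dots,\alpha_m)$. Each $V_i/m$ has a beta law with first parameter $\alpha_i$, which gives the stated tail. ∎

### 14.2 Proposition 2

The mass $V_i$ has the same law as $\rho V_i+(1-\rho)\mathbf 1_{\{i\in\mathcal C\}}/c$, with $V_i$, $\rho$ and $\mathcal C$ independent.

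**(a)** We use the renewal method of [19]. Put $Z(y)=e^{\alpha_iy}\,\mathbb P(V_i\le e^{-y})$. Splitting on whether $i\in\mathcal C$ gives $Z=Z*\mu+g$, where
$$\mu(dx)=(1-c_i)e^{\alpha_ix}\,\mathbb P(-\ln\rho\in dx),\qquad g(y)=c_ie^{\alpha_iy}\,\mathbb P\Big(\rho V_i+\frac{1-\rho}c\le e^{-y}\Big).$$
By the choice of $\alpha_i$, the measure $\mu$ is a probability measure, and it has a density. The function $g$ is $e^{\alpha_iy}$ times a bounded monotone function that vanishes for large $y$. So $g$ is directly Riemann integrable on $\mathbb R$.

Since $Z*\mu^{*k}(y)\le e^{\alpha_iy}(1-c_i)^k\to0$, we have $Z=\sum_{k\ge0}g*\mu^{*k}$. The key renewal theorem gives
$$\lim_{y\to\infty}Z(y)=\frac{\int g(y)\,dy}{\int x\,\mu(dx)}\in(0,\infty).$$

**(b)** Here $V_i$ has the law of $\frac{1-\rho}c\sum_{k\ge0}\rho^kI_k$, with independent Bernoulli$(c)$ variables $I_k$. Define $\alpha>0$ by $\rho^\alpha=1-c$.

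Factoring at the first success gives $V_i=\rho^MZ$ in law. Here $\mathbb P(M=k)=c\rho^{\alpha k}$, and $Z\in[(1-\rho)/c,\,1/c]$ is independent of $M$. Therefore
$$z^\alpha h(z)=c\,Q(\ln z)+o(1),\qquad Q(\ln z)=\sum_{k\in\mathbb Z}(\rho^kz)^\alpha\,\mathbb E\psi(\rho^kzZ),$$
because the terms with $k<0$ have a vanishing sum as $z\to\infty$.

The function $Q$ is positive, continuous and periodic, with period $\ell=\ln(1/\rho)$. If $h$ had an index, the choice $\lambda=1/\rho$ would show that the index is $\alpha$. Periodicity would then force $Q$ to be constant. We rule this out by computing a Fourier coefficient.

Put $\omega=2\pi/\ell$ and $s=\alpha+\mathrm i\omega$. The Mellin transform of $\psi$ [23, Ch. II] gives
$$\int_0^\ell Q(y)e^{\mathrm i\omega y}\,dy=\int_0^\infty t^{s-1}\,\mathbb E\psi(tZ)\,dt=\mathbb E[Z^{-s}]\;\Gamma(s)\,(1-2^{1-s})\,\zeta(s).$$
We have $0<\omega\le2\pi/\ln3<6$, and no factor vanishes:

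- The argument of $Z^{-s}$ ranges over an interval of length at most $\omega\ln(3/2)<\pi$, so its mean is nonzero.
- $\Gamma$ has no zeros.
- $2^{1-s}\ne1$, because $0<\omega\ln2<2\pi$.
- $\zeta$ has no zeros with $0<\operatorname{Im}s<14$ [23, Ch. XV].

Hence $Q$ is not constant, and $h$ has no index. ∎

### 14.3 Proposition 3

Lemma 1 uses only the boundedness of the gradients. It therefore still holds, with $\epsilon_s=O(s^{-\beta}\ln^2s)$.

Call round $s$ *bad* if $\min_iv^{(i)}_s<s^{-\beta}\ln^3s$. By (3) and the tail assumption, this has probability $O(s^{-a\beta}\ln^{3a}s+s^{-2})$. Since $\beta(1+a)>1$, the learning rates of the bad rounds have a finite sum a.s.

In all other rounds, the gradients are evaluated at $u_s+o(1)$. The coefficient of $a_j$ in $u_r-u_1$ is thus
$$\approx\frac1m\sum_{s<r}\eta_s\sum_{i,t}\xi^{ij}_{s,t}\,\psi(\langle a_j,u_s\rangle)\approx p_j\sum_{s<r}\eta_s\,\psi(\langle a_j,u_s\rangle).$$
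The second step is the block argument of Lemma 2 with $\tilde v_s=\mathbf 1$. Section 12.2 now applies with $h_j=p_j\psi$. Since $\psi$ has index $\infty$, the limit is $\theta_\infty$. ∎
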